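\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[a4paper,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newcommand{\gm}{\mathbin{\#}}

\begin{document}

\title[Undecidable inequalities between divergences]{Linear inequalities between quantum R\'enyi divergences are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
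Extensive monotone quantum divergences are barycentres over a test spectrum. We ask when one barycentre is pointwise larger than another, and show that no algorithm can decide this, already for two states and finitely supported measures. We construct one finite list of extensive monotone quantum R\'enyi divergences, of several orders and with either state as the reference, for which it is $\Pi^0_1$-complete to decide whether a given integer combination is non-negative on all pairs of faithful states in all finite dimensions. The divergences are explicit trace functionals of iterated geometric means. For commuting states the valid inequalities between them form a polyhedral cone. For quantum states the cone is not definable in any o-minimal expansion of the real field, and the dimension needed for a counterexample has no computable bound.
\end{abstract}

\maketitle

\section{Introduction}

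The information that a quantum system carries about two hypotheses is encoded in a pair $(\rho,\sigma)$ of states. When pairs are compared in large samples or with a catalyst, the relevant quantifiers are the {\it divergences}. These are the real functions $D$ on pairs which are {\it extensive} and {\it monotone}:
$$
D(\rho\otimes\rho'\|\sigma\otimes\sigma')=D(\rho\|\sigma)+D(\rho'\|\sigma'),\qquad
D\big(\Phi(\rho)\big\|\Phi(\sigma)\big)\leq D(\rho\|\sigma)
$$
for every channel $\Phi$. Throughout, the states are faithful and finite dimensional.

Mu, Pomatto, Strack, and Tamuz \cite{MPST} proved that classical divergences are mixtures of R\'enyi divergences. Using a Vergleichsstellensatz of Fritz \cite{Fritz}, Haapasalo \cite{Haapasalo} showed that every quantum divergence has the form
$$
D_\mu(\rho\|\sigma)=\int_{\hat{\mf D}}\Delta(\rho\|\sigma)\,d\mu(\Delta),
$$
where $\mu$ is a finite positive measure on a compact set $\hat{\mf D}$, the {\it test spectrum}. Moreover, the points of its non-derivation part $\mf D_{\rm nd}$ are extreme among the normalized divergences. Roy \cite{Roy} has since described the extreme divergences of each R\'enyi order other than one as limits of a complex interpolation construction.

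These results say what the divergences are. They do not say how the divergences compare:
\begin{equation}\label{eq:question}
\textrm{for which $\mu$ and $\mu'$ is }D_\mu(\rho\|\sigma)\leq D_{\mu'}(\rho\|\sigma)\textrm{ for all pairs of states?}
\end{equation}
For commuting states, the only relations between R\'enyi divergences come from the convexity of $\alpha\mapsto\log\tr{\rho^\alpha\sigma^{1-\alpha}}$. For quantum states, many instances of \eqref{eq:question} have been settled one at a time. Examples are the monotonicity in $z$ of the $\alpha$-$z$ divergences \cite{LinTomamichel} and the comparisons in \cite{Hiai,Iten,MBV}. The usual tools are H\"older's inequality and log-majorizations such as that of Ando and Hiai \cite{AndoHiai}. With the extreme points known, one might hope for a complete list of such inequalities.

We show that there is no effective list. Our divergences are given by the trace functionals
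\begin{equation}\label{eq:functionals}
-\log\tr{tu},\qquad\log\tr{\rho t^{-1}\rho u^{-1}},\qquad\log\tr{\sigma t^{-1}\sigma u^{-1}},
\end{equation}
where $t$ and $u$ are iterated geometric means of operators $(\rho\gm_s\sigma)^{1/2}$ and all the weights are rational. We construct three rational linear combinations $F_0,F_1,F_2$ of such functionals and a compact totally disconnected set $\Theta\subset\R$ such that
\begin{equation}\label{eq:main}
F_0+\theta F_1+\theta^2F_2\geq0\ \textrm{ on all pairs of states}\quad\Leftrightarrow\quad\theta\in\Theta.
\end{equation}
Non-halting of a universal Turing machine reduces to membership of rational numbers in $\Theta$. Thus \eqref{eq:question} is undecidable even for measures on one fixed finite subset of $\mf D_{\rm nd}$. It is essential here that the dimension is unrestricted, and our list contains divergences of several orders.

The closest earlier results concern other kinds of inequalities. {\it Polynomial} inequalities are undecidable for graph homomorphism densities \cite{HatamiNorin} and for traces of matrix powers \cite{ABDR,DebusSchabert}. The latter phenomenon occurs already for commuting matrices. Our inequalities compare one product of traces with another, every factor obeys data processing, and the commuting case is decidable. Mehta, Slofstra, and Zhao \cite{MSZ} proved undecidability of positivity in tensor products of free algebras. As in their work, a non-halting computation gives us an infinite proof with summable weights. The encoding by stochastic matrices follows the theory of probabilistic automata \cite{BlondelCanterini,MHC,Turakainen}. Building divergences from geometric means is an idea of \cite{BunthVrana,MBV}, and the functionals \eqref{eq:functionals} are of the kind studied in \cite{Roy}.

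Our proof of a valid inequality is an infinite chain of H\"older inequalities along a word in $\rho$ and $\sigma$. The word may be chosen in many ways. Geometric means act as an automaton which reads it, and the bound obtained has the required form when the word describes an infinite computation. The harder task is to produce a counterexample when no such word exists.

In Section \ref{sec:background} we define the divergences and collect the norm inequalities that we need. Section \ref{sec:main} contains the proof of \eqref{eq:main}. Subsections \ref{subsec:free}--\ref{subsec:machine} prepare the tools, Subsection \ref{subsec:valid} proves the valid inequalities, and Subsection \ref{subsec:counter} constructs the counterexamples. In Section \ref{sec:implications} we draw the consequences for the test spectrum.

\section{Background}\label{sec:background}

We use the following notations.
\begin{itemize}
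\item A {\it pair} $(\rho,\sigma)$ consists of positive definite matrices of the same size. Outputs of channels are restricted to their common support. The letter $a$ stands for either $\rho$ or $\sigma$.
\item $\|\cdot\|_p$ is the Schatten (quasi-)norm for $0<p\leq\infty$, and $\|\cdot\|=\|\cdot\|_\infty$.
\item $A\gm_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$ for $0\leq s\leq1$, and $A\gm B=A\gm_{1/2}B=B\gm A$.
\end{itemize}
The mean $\gm_s$ is monotone in both arguments. It commutes with inversion, direct sums, tensor products, and invertible congruences. It extends to positive semi-definite arguments by continuity along decreasing sequences, and $\Psi(A\gm_sB)\leq\Psi(A)\gm_s\Psi(B)$ for every positive linear map $\Psi$ \cite{Ando,KuboAndo}.

Recall from \cite{Haapasalo} that, if $q$ is a positive function on pairs which is additive under direct sums, multiplicative under tensor products, and monotone but not invariant under channels, then a multiple of $\log q$ belongs to $\mf D_{\rm nd}$.

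\subsection{Mean divergences}

\begin{definition}
Fix a positive integer $N$. A {\it term} is an expression built from variables $X_0,\ldots,X_N$ by the operations $\gm_s$ with rational $s\in(0,1)$. For scalar variables a term is a monomial, whose exponents we call its {\it weights}. Every rational probability vector is the vector of weights of some term. For terms $t$ and $u$ we set
$$
Q(t,u)=\log\|t^{1/2}u^{1/2}\|_2,\qquad C_a(t,u)=\log\|t^{-1/2}a\,u^{-1/2}\|_2 .
$$
These become functions of a pair through the substitution
\begin{equation}\label{eq:substitution}
X_i=(\rho\gm_{i/N}\sigma)^{1/2},\qquad i=0,\ldots,N.
\end{equation}
Those functions $-Q(t,u)$ and $C_a(t,u)$ which do not vanish identically on pairs of states are called {\it mean divergences}.
\end{definition}

\begin{proposition}\label{prop:spectrum}
Every mean divergence is a positive multiple of a point of $\mf D_{\rm nd}$. On commuting states it is a positive multiple of the R\'enyi divergence $D_\alpha(\rho\|\sigma)$ or $D_\alpha(\sigma\|\rho)$, with a rational $\alpha\in(0,1)\cup(1,2]$.
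\end{proposition}

\begin{proof}
We follow the superoperator method of \cite{Petz}. Let $\mc M=L_tR_u$ be the map $A\mapsto tAu$, so that
$$
e^{2Q}=\langle1,\mc M1\rangle,\qquad e^{2C_a}=\langle a,\mc M^{-1}a\rangle
$$
in the Hilbert--Schmidt inner product. Both expressions are additive under direct sums and multiplicative under tensor products.

Let $\Phi$ be a channel, and let primes refer to its output. The Schwarz inequality for $\Phi^*$ and the inequality $\Phi(X_i^2)\leq X_i'^2$ give $\Phi L_{X_i^2}\Phi^*\leq L_{X_i'^2}$. The same holds for right multiplications. We have
$$
L_{X_i}R_{X_j}=L_{X_i^2}\gm R_{X_j^2},\qquad L_{t_0\gm_st_1}R_u=(L_{t_0}R_u)\gm_s(L_{t_1}R_u),
$$
and similarly in $u$. By induction, $\Phi\mc M\Phi^*\leq\mc M'$. Equivalently, $\Phi^*\mc M'^{-1}\Phi\leq\mc M^{-1}$. Evaluating the first inequality at $1$ and the second at $a$ proves monotonicity.

On commuting pairs $tu=\rho^{1-s}\sigma^s$ for a rational $s\in[0,1]$, which gives the classical values. A classical exponent $0$ or $1$ occurs only if $t=u=\rho^{1/2}$ or $t=u=\sigma^{1/2}$, and then the function vanishes on all pairs of states. In the other cases it is not invariant under channels.
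\end{proof}

\subsection{Norm inequalities}

An {\it assignment} is a choice of arbitrary positive definite matrices $\rho,\sigma,X_1,\ldots,X_{N-1}$ of the same size, together with $X_0=\rho^{1/2}$ and $X_N=\sigma^{1/2}$. Pairs give special assignments through \eqref{eq:substitution}.

Consider formal products $W$ of factors $a^s$, $s\geq0$, and $t^{\pm1/2}$. We give $a^s$ the degree $s$ and $t^{\pm1/2}$ the degree $\pm1/4$. If $\deg W\geq0$, we write
$$
[W]=\log\|W\|_{1/\deg W}.
$$
In particular, $Q(t,u)=[t^{1/2}u^{1/2}]$ and $C_a(t,u)=[t^{-1/2}a\,u^{-1/2}]$.

\begin{lemma}\label{lemma:norms}
The following hold for every assignment, whenever the brackets are defined.
\begin{itemize}
\item[(a)] $[WW']\leq[W]+[W']$ and $[W^*W]=2[W]=2[W^*]$.
\item[(b)] The function $s\mapsto[a^sW]$ is convex.
\item[(c)] For either sign,
$$
[(t_0\gm_st_1)^{\pm1/2}W(u_0\gm_su_1)^{1/2}]\leq(1-s)[t_0^{\pm1/2}Wu_0^{1/2}]+s[t_1^{\pm1/2}Wu_1^{1/2}].
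$$
\item[(d)] For $k\geq1$ and $G=t\gm u$,
$$
[t^{1/2}a^ku^{1/2}]\geq\ell_{a,k}(t,u):=4k\,Q(a^{1/2},G)-(2k-1)Q(G,G).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) is H\"older's inequality. Applied to $W^*a^{s+s'}W$, it gives midpoint convexity and hence (b).

For (c), note that $\|A^{1/2}WB^{1/2}\|\leq c$ means $WBW^*\leq c^2A^{-1}$. The properties of $\gm_s$ therefore give (c) for the operator norm. Passing to antisymmetric tensor powers, as in \cite{AndoHiai}, we obtain a weak log-majorization of singular values. H\"older's inequality then gives (c) for every $p$.

Finally, $[t^{1/2}a^ku^{1/2}]\geq[G^{1/2}a^kG^{1/2}]=2[a^{k/2}G^{1/2}]$ by (c). By (b), the last bracket is at least $2k[a^{1/4}G^{1/2}]-(2k-1)[G^{1/2}]$. This proves (d).
\end{proof}

\section{Inequalities between mean divergences}\label{sec:main}

This section is devoted to the following result.

\begin{theorem}\label{thm:main}
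Fix a universal Turing machine. There are rational linear combinations $F_0,F_1,F_2$ of mean divergences and a compact totally disconnected set $\Theta\subset\R$ with the following properties.
\begin{itemize}
\item[(a)] For $\theta\in\R$, the function $F_0+\theta F_1+\theta^2F_2$ is non-negative on all pairs of faithful finite-dimensional states if and only if $\theta\in\Theta$.
\item[(b)] From an input of the machine one can compute a rational number which lies in $\Theta$ if and only if the machine does not halt.
\end{itemize}
\end{theorem}

The construction uses finitely many variables, none of which depends on $\theta$. We take $N$ large enough to accommodate them.

\subsection{Independent variables}\label{subsec:free}

We first show that the variables \eqref{eq:substitution}, although all determined by two states, can be treated as independent. The tool is a Naimark dilation.

\begin{lemma}\label{lemma:dilation}
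For every integer $m\geq1$ and every $c\geq1$ there is $\lambda>1$ with the following property. If $c^{-1}\leq B_0,\ldots,B_m\leq c$ are operators on a finite-dimensional space $\mc H$, there is an injective $V:\mc H\to\mc H\otimes\C^{m+1}$ such that
$$
V^*D^iV=\lambda^{i^2}B_i\quad(0\leq i\leq m),\qquad D=1\otimes{\rm diag}(1,\lambda^2,\ldots,\lambda^{2m}).
$$
\end{lemma}

\begin{proof}
The scalar matrix $(\lambda^{-(i-j)^2})_{i,j}$ tends to the identity as $\lambda\to\infty$. For $\lambda$ large, depending only on $m$ and $c$, the equations $\sum_j\lambda^{-(i-j)^2}M_j=B_i$ thus have a positive definite solution. Let $V$ be the column with entries $\lambda^{-j^2/2}M_j^{1/2}$.
\end{proof}

A {\it form} is a finite real linear combination of quantities $Q(t,u)$ and $C_a(t,u)$. It is {\it scale invariant} if it does not change when any one of $\rho,\sigma,X_1,\ldots,X_{N-1}$ is multiplied by a positive number. We write $F^\infty$ for the expression obtained from a form $F$ by replacing each $\|\cdot\|_2$ with the operator norm.

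\begin{proposition}\label{prop:transfer}
Let $F$ be a scale invariant form. If $F^\infty<0$ for some assignment, then $F<0$ for some pair of states.
\end{proposition}

\begin{proof}
Replace every matrix by its $n$-th symmetric tensor power. This commutes with products, powers, and means, and the dimension grows only polynomially. Hence $n^{-1}F\to F^\infty$, and we get an assignment on a space $\mc H$ with $F<0$.

Apply Lemma \ref{lemma:dilation} to $B_i=X_i^2$ with $m=N$. Complete $V$ to an invertible operator $g=[V\ V']$ defined on $\mc H\oplus\mc H'$. Put $G_i=g^*D^ig$ and $J=1\oplus\varepsilon^{1/2}$, and consider the pair
$$
\rho_\varepsilon=J^2G_0J^2,\qquad\sigma_\varepsilon=J^2G_NJ^2 .
$$
Its variables are $X_{i,\varepsilon}=(J^2G_iJ^2)^{1/2}$. As $\varepsilon\to0$, they tend to $\lambda^{i^2/2}X_i\oplus0$. Their restrictions to $\mc H'$ have norm $O(\varepsilon)$. Moreover $X_{i,\varepsilon}\geq cJ^2$ for some $c>0$, by operator monotonicity of the square root. Thus, along a sequence $\varepsilon\to0$,
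$$
J^{-1}X_{i,\varepsilon}J^{-1}\to\lambda^{i^2/2}X_i\oplus Y_i,\qquad Y_i>0 .
$$
By congruence invariance, $\tilde t=J^{-1}t_\varepsilon J^{-1}$ converges for every term $t$ to its value at these direct sums. The operators $\tilde a=J^{-1}a_\varepsilon J^{-1}$ converge to $\rho\oplus0$ and $\lambda^{N^2}\sigma\oplus0$. Since
$$
\tr{t_\varepsilon u_\varepsilon}=\tr{\tilde tJ^2\tilde uJ^2},\qquad
\tr{a_\varepsilon t_\varepsilon^{-1}a_\varepsilon u_\varepsilon^{-1}}=\tr{\tilde a\tilde t^{-1}\tilde a\tilde u^{-1}},
$$
each $Q$ and $C_a$ converges to its value at the rescaled assignment $(\lambda^{i^2/2}X_i)_i$. By scale invariance $F(\rho_\varepsilon,\sigma_\varepsilon)<0$ for some $\varepsilon$, and we may normalize the traces.
\end{proof}

\subsection{Costs and penalties}

A {\it word} is a formal product of the letters $\rho$ and $\sigma$. Let $W=a_k\cdots a_1$ be a non-empty word, $t$ a term, and $Y$ a variable. Put $Y_0=t$ and $Y_k=Y$, take new variables $Y_1,\ldots,Y_{k-1},T_1,\ldots,T_k$, and define the {\it cost}
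$$
\ms c(W,t,Y)=\sum_{i=1}^k\big(Q(Y_{i-1},T_i)+C_{a_i}(T_i,Y_i)\big).
$$
We also call $\ms c(W,t)=\ms c(W,t,Y)+\frac12Q(Y,Y)$ a cost, where now $Y$ is new as well. Different costs have disjoint sets of new variables. By Lemma \ref{lemma:norms}(a),
\begin{equation}\label{eq:cost}
[Y^{-1/2}Wt^{1/2}]\leq\ms c(W,t,Y),\qquad[Wt^{1/2}]\leq\ms c(W,t).
\end{equation}

We shall use certain costs with unknown frequencies, so we need to bound them by a single non-negative form. Reserve a variable $R$. An {\it $R$-form} is a rational combination of quantities $Q(t,u)$ in which $R$ has positive weight in $t$ or in $u$. An assignment is {\it normalized} if $Q(R,X)=0$ for every variable $X$.

Every assignment has a unique normalized rescaling. Consequently, for every form $F$ there is a scale invariant form $\bar F$ that agrees with $F$ on normalized assignments. It differs from $F$ by a combination of the $Q(R,X)$, and $F\mapsto\bar F$ is linear and preserves rational coefficients.

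\begin{lemma}\label{lemma:penalty}
Let $\mc S$ be a finite set of costs. There is an $R$-form $r$ such that $\Pi=r+\sum_{\ms c\in\mc S}\ms c$ satisfies $\Pi\geq0$ and $\Pi\geq\ms c$ for all $\ms c\in\mc S$ on every normalized assignment.
\end{lemma}

\begin{proof}
Every cost $\ms c$ is bounded below by an $R$-form $r_{\ms c}$. Indeed, by Lemma \ref{lemma:norms}(a),(d),
$$
Q(Y_{i-1},T_i)+C_{a_i}(T_i,Y_i)\geq[R^{1/2}a_iY_{i-1}^{1/2}]-Q(R,Y_i)\geq\ell_{a_i,1}(R,Y_{i-1})-Q(R,Y_i),
$$
and $Q(Y,Y)\geq2Q(R,Y)-Q(R,R)$ by the Cauchy--Schwarz inequality.

By Lemma \ref{lemma:norms}(c), the forms
$$
(1-s)Q(t_0,u_0)+sQ(t_1,u_1)-Q(t_0\gm_st_1,u_0\gm_su_1)
$$
are non-negative. Call such a form a {\it defect} if all three summands are $R$-forms. We claim that the defects and the $Q(R,X)$ span the $R$-forms over the rationals. Taking $t_0=t_1=R$ gives $Q(R,u)$ for every $u$, by induction on $u$. If $R$ has positive weight in $t$, subtract the two defects which end in $Q(t\gm R,u\gm R)$ and $Q(t\gm R,R\gm u)$. The difference is
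$$
\tfrac12\big(Q(t,u)+Q(R,R)-Q(t,R)-Q(R,u)\big),
$$
which proves the claim.

On normalized assignments, $r_{\ms c}$ is therefore a rational combination of defects. Let $r_{\ms c}^+$ be the combination with the absolute values of these coefficients. Then $\ms c-r_{\ms c}+r_{\ms c}^+\geq\max\{0,\ms c\}$ on normalized assignments. Let $\Pi$ be the sum of these forms over $\mc S$.
\end{proof}

\subsection{Encoding a computation}\label{subsec:machine}

We use the standard simulation of a Turing machine by a Post correspondence system \cite[Section 5.2]{Sipser}, without the pairs that erase a halting configuration; see also \cite{Ruohonen}. It provides finitely many pairs $(\ms u_b,\ms v_b)$ of non-empty strings over a finite alphabet $\mc A$, depending only on the machine. From an input one computes a string $\ms I$, and the machine runs forever if and only if
\begin{equation}\label{eq:PCP}
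\ms u_{b_1}\ms u_{b_2}\cdots=\ms I\,\ms v_{b_1}\ms v_{b_2}\cdots
\end{equation}
for some infinite sequence $b_1,b_2,\ldots$

We number the pairs and the symbols of $\mc A$ together by a set $\mc B=\{2,\ldots,B\}$, and call them {\it working} and {\it loading} indices, respectively. We write $w$ for a finite or infinite sequence of indices.

\begin{lemma}\label{lemma:machine}
There are real functions $\chi$ and $f$ of finite sequences $w$, vanishing at the empty sequence, with the following properties. Put $\psi=\chi^2+f^2$ and
$$
(\bar h_1,\ldots,\bar h_8)=(-1,2,b,-2b,0,0,0,0).
$$
For $b\in\mc B$ and $1\leq l\leq8$ define $o_{b,l}(w)\in\R^3$ by $o_{b,l}(w)=(\bar h_l,0,0)$ if $l\neq6$, and
$$
o_{b,6}(w)=2^{8|w|}\big(0,\ \chi(wb)-\chi(w),\ \psi(wb)-\psi(w)\big).
$$
\begin{itemize}
\item[(a)] There are finitely many $\R^3$-valued functions $y_j$, with rational $y_j(\emptyset)$, such that each $y_j(wb)$ and each $o_{b,l}(w)$ is a rational convex combination of the vectors $y_{j'}(w)$. The coefficients do not depend on $w$.
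\item[(b)] The functions $\chi$ and $f$ extend continuously to infinite sequences. The set $\Theta=\{\chi(w)\,|\,w\textrm{ infinite},\ f(w)=0\}$ is compact and totally disconnected, and it satisfies Theorem \ref{thm:main}(b).
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\mc A$ with $\{1,\ldots,|\mc A|\}$ and take a large integer $\beta>|\mc A|+1$. For a finite or infinite string let $\nu(\ms u)=\sum_i\ms u_i\beta^{-i}$. This map is injective. Start from $\chi=f=0$ and $s=(0,1,1,1)$. A working index $b$ leaves $\chi$ unchanged and acts by
$$
f\mapsto f+s_1+s_2\nu(\ms u_b)-s_3\nu(\ms v_b),\qquad
s\mapsto(0,\beta^{-|\ms u_b|}s_2,\beta^{-|\ms v_b|}s_3,\beta^{-1}s_4).
$$
The loading index of $\alpha\in\mc A$ leaves $f$ unchanged and acts by
$$
\chi\mapsto\chi+\alpha s_4/\beta,\qquad s\mapsto\beta^{-1}(s_1-\alpha s_3/\beta,\ s_2,\ s_3/\beta,\ s_4).
$$
The vector $x=(s,\chi s,fs,s\otimes s)$ evolves by rational matrices with entries $O(1/\beta)$. The increments of $\chi$ and $\psi$ are rational linear functions of $x$. For $\beta$ large, $\tilde x(w)=2^{8|w|}x(w)$ evolves by matrices whose absolute row sums are at most $1$. As the $y_j$ we take
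$$
0,\qquad\pm c\,(1,0,0),\qquad\pm c\,(0,\tilde x_k,0),\qquad\pm c\,(0,0,\tilde x_k),
$$
with $c$ a large integer. This proves (a).

The increments of $\chi$ and $f$ are $O(2^{-8|w|})$, so these functions extend continuously and $\Theta$ is compact. The $n$-th base-$\beta$ digit of $\chi(w)$ is $\alpha$ if the $n$-th index loads $\alpha$, and is $0$ otherwise. Hence $\Theta$ is totally disconnected. Moreover, $\chi(w)=\nu(\ms I)$ exactly when $w$ loads $\ms I$ and then continues with working indices $b_1,b_2,\ldots$ In that case
$$
f(w)=\beta^{-|\ms I|}\big(\nu(\ms u_{b_1}\ms u_{b_2}\cdots)-\nu(\ms I\,\ms v_{b_1}\ms v_{b_2}\cdots)\big).
$$
Thus $\nu(\ms I)\in\Theta$ if and only if \eqref{eq:PCP} has a solution.
\end{proof}

Fix a non-degenerate simplex $\Sigma\subset\R^3$ with rational vertices $p_0,\ldots,p_3$ that contains all the $y_j(\emptyset)$. It then contains $0$ and all $y_j(w)$ and $o_{b,l}(w)$.

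\subsection{The valid inequalities}\label{subsec:valid}

Let $K=100B$. For an infinite sequence $w=b_1b_2\cdots$, define $k_0=12K$ and, for $n\geq0$,
\begin{align*}
(k_{8n+1},\ldots,k_{8n+4})&=(24K,\ 6K,\ 16K-2b_{n+1},\ 4K),\\
(k_{8n+5},\ldots,k_{8n+8})&=(24K+2,\ 6K+2,\ 16K+2,\ 4K+2).
\end{align*}
Put $x_i=k_i-k_{i+2}/2$. With $b=b_1$, the words
$$
W_b=\rho\sigma^{k_8}\cdots\rho\sigma^{k_1},\qquad
V_{b,l}=\sigma^{x_l}\rho\sigma^{k_{l-1}}\cdots\rho\sigma^{k_1}\quad(1\leq l\leq8)
$$
depend only on $b$; here $V_{b,1}=\sigma^{x_1}$. For finite $w=b_1\cdots b_n$ let $U_w=W_{b_n}\cdots W_{b_1}\rho\sigma^{k_0}$.

Take variables $Z,Z_0,\ldots,Z_3$ and one variable $P_j$ for each $y_j$. Choose the following terms:
\begin{itemize}
\item $t_j$ and $t_*$ in $Z_0,\ldots,Z_3$, whose weights are the barycentric coordinates of $y_j(\emptyset)$ and of $0$ in $\Sigma$;
\item $t_{b,j}$ and $t'_{b,l}$ in the $P_{j'}$, whose weights are the coefficients for $y_j(wb)$ and $o_{b,l}(w)$ in Lemma \ref{lemma:machine}(a).
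\end{itemize}
Let $\Pi$ be the form of Lemma \ref{lemma:penalty} for the set $\mc S$ of all the costs
\begin{gather}
\ms c(\rho\sigma^{k_0-1},t_j,P_j),\qquad\ms c(W_b,t_{b,j},P_j),\label{eq:S1}\\
\ms c(\sigma^{x_0-1},t_*),\qquad\ms c(\sigma^{k_0-1},t_*),\qquad\ms c(V_{b,l},t'_{b,l}).\label{eq:S2}
\end{gather}
Let $H$ be the affine function on $\R^3$, with forms as values, such that $H(p_i)=\ms c(\sigma,Z,Z_i)$. Put $\ell=\ell_{\sigma,k_0}(\rho^{1/2},Z)$ and $y_\theta=2^{-9}(0,\theta,\theta^2)$, and define
\begin{equation}\label{eq:F}
F(\theta)=\Pi+\tfrac18Q(Z,Z)+H(y_\theta)-\tfrac14H(0)-\ell .
\end{equation}
Then $\bar F(\theta)=F_0+\theta F_1+\theta^2F_2$, where $F_0,F_1,F_2$ are forms with rational coefficients. These are the combinations in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:valid}
If $\theta\in\Theta$, then $\bar F(\theta)\geq0$ for every assignment.
\end{proposition}

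\begin{proof}
We may assume that the assignment is normalized. Choose an infinite $w$ with $\chi(w)=\theta$ and $f(w)=0$. Put
$$
U^{(i)}=\rho\sigma^{k_{i-1}}\cdots\rho\sigma^{k_0},\qquad g_i(s)=[\sigma^sU^{(i)}Z^{1/2}],\qquad m_i=g_i(k_i/2),
$$
with $U^{(0)}=1$. For $i\geq1$ we have the factorization
$$
U^{(i)*}\sigma^{k_i}U^{(i)}=\big(\sigma^{x_{i-1}}U^{(i-1)}\big)^*\big(\sigma^{k_{i+1}/2}U^{(i+1)}\big).
$$
Lemma \ref{lemma:norms}(a) therefore gives
\begin{equation}\label{eq:fold}
2m_i\leq g_{i-1}(x_{i-1})+m_{i+1}.
\end{equation}
Since $k_0=k_1/2$, it also gives $2[\rho^{1/2}\sigma^{k_0}Z^{1/2}]\leq g_0(0)+m_1$. By Lemma \ref{lemma:norms}(d),(b),
$$
\ell\leq[\rho^{1/4}\sigma^{k_0}Z^{1/2}]\leq\tfrac12g_0(k_0)+\tfrac14g_0(0)+\tfrac14m_1 .
$$
By H\"older's inequality $m_i$ is bounded above by a constant times $i$. We may thus iterate \eqref{eq:fold} indefinitely and obtain
\begin{equation}\label{eq:chain}
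\ell\leq\tfrac18Q(Z,Z)+\tfrac12g_0(k_0)+\tfrac18g_0(x_0)+\sum_{i\geq1}2^{-i-3}g_i(x_i).
\end{equation}

Next we bound the right-hand side. By \eqref{eq:cost} and Lemma \ref{lemma:norms}(c),
$$
[t_j^{-1/2}\sigma Z^{1/2}]\leq H(y_j(\emptyset)),\qquad[t_*^{-1/2}\sigma Z^{1/2}]\leq H(0).
$$
Every cost in $\mc S$ is at most $\Pi$. Using \eqref{eq:S1} and Lemma \ref{lemma:norms}(a),(c), induction on the length of a finite sequence $v$ gives
$$
[P_j^{-1/2}U_vZ^{1/2}]\leq H(y_j(v))+(|v|+1)\Pi .
$$
Using \eqref{eq:S2}, we find that $g_0(k_0)$ and $g_0(x_0)$ are at most $H(0)+\Pi$. Likewise, for $i=8n+l$ with $1\leq l\leq8$,
$$
g_i(x_i)\leq H(o_i)+(n+2)\Pi,\qquad o_i:=o_{b_{n+1},l}(b_1\cdots b_n).
$$
Since $\sum_l2^{-l}\bar h_l=0$, and the other two coordinates telescope,
$$
\sum_{i\geq1}2^{-i-3}o_i=2^{-9}\big(0,\chi(w),\psi(w)\big)=y_\theta .
$$
Substitute these bounds in \eqref{eq:chain}. The terms containing $H$ add up to $H(y_\theta)-\frac14H(0)$. The coefficient of $\Pi$ is at most $\frac58+\sum_{i\geq1}2^{-i-3}(i/8+2)<1$. As $\Pi\geq0$, we get $F(\theta)\geq0$.
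\end{proof}

\subsection{The counterexamples}\label{subsec:counter}

Fix $\theta\notin\Theta$. By compactness,
$$
\delta_0:=\min_{w\textrm{ infinite}}\big(f(w)^2+(\chi(w)-\theta)^2\big)>0 .
$$
For $\gamma>0$ put $\xi=(1,-2\gamma\theta,\gamma)$ and $\Psi=\gamma(\psi-2\theta\chi)$. For finite $w$ define
$$
\varphi(w)=2^{8|w|}\min_{w'\textrm{ infinite}}\big(\Psi(ww')-\Psi(w)\big).
$$
The vectors $o_{b,6}(w)$ are bounded. We can therefore fix $\gamma$ so small that $|\varphi|\leq1/4$ and $|\xi\cdot o_{b,6}|\leq1$. We have
\begin{equation}\label{eq:Bellman}
\varphi(w)\leq\xi\cdot o_{b,6}(w)+2^{-8}\varphi(wb),\qquad\varphi(\emptyset)=\gamma(\delta_0-\theta^2).
\end{equation}

Our counterexample is built from a tensor product of two pairs. The first makes the best of the bounds \eqref{eq:chain} nearly tight on one vector. The second makes the words $U_w$ decay on the whole space.

Words are read from right to left, so their {\it initial segments} are their right factors. Let $\mc T_n$ be the set of initial segments of the words $U_w$ with $|w|=n+1$, including the empty word.

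\begin{lemma}\label{lemma:first}
Let $\delta>0$. For every sufficiently large $\Lambda$ there is a constant $c_\Lambda$ such that, for every $n$, there are a pair $(\rho,\sigma)$ and a unit vector $z$ with the following properties.
\begin{itemize}
\item[(a)] The vectors $Uz$, $U\in\mc T_n$, form a basis. The operator $S=\sum_U(Uz)(Uz)^*$ satisfies $c_\Lambda^{-1}\leq S\leq c_\Lambda$, and $\rho,\sigma\leq c_\Lambda$.
\item[(b)] For integers $0\leq s\leq k_0$ and for $|w|\leq n$,
$$
\log\|\sigma^sz\|\leq\Lambda\delta,\qquad\log\|V_{b,l}U_wz\|\leq\Lambda\big(\xi\cdot o_{b,l}(w)+\delta\big).
$$
\item[(c)] $4k_0\log\|\sigma^{1/4}z\|-\log\|\rho^{-1/4}z\|\geq\Lambda\big(2^{-9}\varphi(\emptyset)-\delta\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
The words in $\bigcup_n\mc T_n$ are the vertices of a rooted tree whose edges are letters. Its {\it points} are the vertices and the midpoints of the edges. We first construct a bounded function $g$ on the points such that, for some $\eta>0$,
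\begin{equation}\label{eq:P}
g(p_-)+g(p_+)\geq2g(p)+\eta
\end{equation}
whenever a path directed away from the root spells a palindrome, $p$ is its midpoint, and $p_\pm\neq p$ are points of the path symmetric about $p$.

\smallskip
{\it Definition of $g$.} Call the factor $\sigma^{k_i}$ {\it run $i$}, and describe its points by their distance $s$ from the start of the run. Let $i=8m+l$ with $1\leq l\leq8$. Let $w$ consist of the first $m$ indices, and let $b$ be the next one. The tree branches only in the runs with $l=3$, so $b$ is determined by the path once $l\geq4$. Take $0<\delta'<1/4$, put $(\bar m_1,\ldots,\bar m_7)=(0,0,1,0,-b,0,0)$, and define
$$
h_i=\xi\cdot o_{b,l}(w),\qquad
m_i=\begin{cases}\bar m_l+2^{l-8}\varphi(w)-\delta',&l\leq7,\\2^{-8}\varphi(wb)-\delta',&l=8.\end{cases}
$$
Set $h_0=0$. The values of $\bar h_l$ and \eqref{eq:Bellman} give
\begin{equation}\label{eq:intended}
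2m_i+\delta'\leq h_{i-1}+m_{i+1},\qquad i\geq1 .
\end{equation}
All these numbers have absolute value at most $c:=2B+1$.

In run $i\geq1$, give the point $k_i/2$ the value $m_i$ and the point $x_i$ the value $h_i$. When $l\leq3$, do this for every $b$. Let $I_i$ be the smallest interval containing these marked points. Interpolate linearly on $I_i$, and outside $I_i$ let $g$ increase with slope $40c$ away from $I_i$. The points of the run outside $I_i$ then have values at least $19c$.

The resulting function is convex on each run. For $l\neq1,3$ there are only two marked points. For $l=1$ it decreases from $m_i>-1$ to $-1$, and is then constant on the interval spanned by the points $x_i=16K+b$. For $l=3$ it has slope $-1/2$ through the points $x_i=4K-2b-1$. It then decreases more slowly from $2$ to $m_i<2$, and is constant on the interval spanned by the midpoints $8K-b$.

Put $g=0$ on run $0$. Give the midpoint of the first letter $\rho$ the value $r_0=m_1/2-\delta'$, and the midpoints of all the other letters $\rho$ the value $4c$.

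\smallskip
{\it Verification of \eqref{eq:P}.} Runs whose indices differ by $1$ or $2$ have different lengths. A palindrome therefore contains at most two letters $\rho$. Up to errors of at most $3B$ in the endpoints, the intervals are as follows.
$$
\begin{array}{l|cccc}
l&1,5&2,6&3,7&4,8\\\hline
I_i&[12K,16K]&[3K,4K]&[4K,8K]&[K,2K]\\
k_i-I_i&[8K,12K]&[2K,3K]&[8K,12K]&[2K,3K]
\end{array}
$$
We check the cases in which $p_-$ and $p_+$ do not lie in one run.

Suppose that $p$ is the midpoint of the letter $\rho$ after run $i$. Then $p_-$ is at some distance $s$ from the end of run $i$, and $p_+$ is the point $s$ of run $i+1$. If $i\geq1$, the intervals $k_i-I_i$ and $I_{i+1}$ are disjoint, so $g(p_-)+g(p_+)\geq18c$. If $i=0$, then $s\leq k_0=k_1/2$, so $g(p_+)\geq m_1=2r_0+2\delta'$.

Suppose that $p$ is the midpoint of run $i\geq1$. If $p_\pm$ are the midpoints of the adjacent letters $\rho$, their values add up to at least $3c$. Otherwise $p_-$ is at some distance $s$ from the end of run $i-1$, and $p_+$ is the point $s$ of run $i+1$. For $i=1$ we have $g(p_-)=0$ and $g(p_+)\geq m_2$, because $h_2=2>m_2$. For $i\geq2$ the sum is at least $18c$ unless $s\in(k_{i-1}-I_{i-1})\cap I_{i+1}$. This intersection is the single point $k_{i+1}/2$, with two exceptions.
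\begin{itemize}
\item For $i\equiv2\pmod 8$ it is the interval spanned by the midpoints of run $i+1$. There $g(p_-)=h_{i-1}$ and $g(p_+)=m_{i+1}$.
\item For $i\equiv4\pmod 8$ it starts at $k_{i+1}/2$, and both $g(p_-)$ and $g(p_+)$ are non-decreasing in $s$ on it.
\end{itemize}
In each remaining case the sum is thus at least $h_{i-1}+m_{i+1}$, and \eqref{eq:intended} applies.

All these cases have a margin of at least $\delta'$. Finally, add $\delta''s^2$ to $g$ on every run, with $\delta''>0$ much smaller than $\delta'$. This creates a uniform margin inside the runs and proves \eqref{eq:P}.

\smallskip
{\it The operators.} Let $U^*$ denote the reversal of a word $U$. A palindrome has the form $U^*U$ or $U^*aU$. Associate with it the vertex $U$ or the midpoint of the edge from $U$ to $aU$, respectively. If this is a point $p$ of the tree, put $L=e^{2\Lambda g(p)}$ on the palindrome. Otherwise put $L=e^{2\Lambda M}$, where $M=3\sup|g|+1$. Put $L=0$ on all other words. Consider the real symmetric matrices
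$$
G=\big(L(U^*U')\big)_{U,U'\in\mc T_n},\qquad G_a=\big(L(U^*aU')\big)_{U,U'\in\mc T_n}.
$$
Suppose that an off-diagonal entry is non-zero and that $U'$ is the longer word. Then $U'=AU$ in the case of $G$, and $aU'=AU$ in the case of $G_a$, for a palindrome $A$. The entry is $e^{2\Lambda g(p)}$, where $p$ is the midpoint of $A$. It is at most $e^{-\Lambda\min\{\eta,1\}}$ times the geometric mean of the two diagonal entries. This follows from \eqref{eq:P}, or from the choice of $M$ if $aU'$ leaves the tree.

The palindromes $A$ have bounded length, so the number of non-zero entries in a row is bounded independently of $n$. For large $\Lambda$, each of the three matrices therefore lies between one half and twice its diagonal.

Take a Hilbert space with a basis $(z_U)_{U\in\mc T_n}$ whose Gram matrix is $G$. Define the positive definite operators $\rho$ and $\sigma$ by $\langle z_U,az_{U'}\rangle=L(U^*aU')$. Then $az_U=z_{aU}$ whenever $aU\in\mc T_n$. Hence $z_U=Uz$, where $z$ is the unit vector of the empty word. Item (a) follows because $g$ is bounded. Item (b) follows from $\|Uz\|=e^{\Lambda g(U)}$ if $\delta''$ is small.

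For (c), log-convexity gives $\|\sigma^{1/4}z\|^2\geq\|\sigma^{1/2}z\|^3/\|\sigma z\|=e^{-\Lambda\delta''/4}$. Moreover,
$$
\|\rho^{-1/4}z\|^4\leq\|\rho^{-1/2}z\|^2\leq2\sum_{U\in\mc T_n}\frac{L(U)^2}{L(U^*\rho U)} .
$$
Only boundedly many $U$ are palindromes, and among them only $U=\sigma^{k_0}$ is followed by $\rho$ in the tree. By the choice of $M$, the sum is at most a constant times $e^{-2\Lambda r_0+O(\Lambda\delta'')}$. Since $r_0/2=2^{-9}\varphi(\emptyset)-3\delta'/4$, item (c) holds if $\delta'$ and $\delta''$ are small and $\Lambda$ is large.
\end{proof}

\begin{lemma}\label{lemma:second}
There is a constant $c$ such that, for every $\kappa\in(0,1)$, there is $c_\kappa$ with the following property. For all sufficiently large $n$ there are matrices $0\leq\rho\leq1\leq\sigma\leq c$ and an orthonormal basis $(e_i)$ of the range $\mc L$ of $\rho$ such that $\rho e_0=e_0$ and
\begin{itemize}
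\item[(a)] each $U_we_0$ is a multiple of a basis vector, and $\sum_{|w|=m}\|U_we_0\|^2\leq c\,2^{-m}$ for $m\leq n+1$;
\item[(b)] there is an operator $E$ supported on $\mc L$ and diagonal in $(e_i)$, with $1\leq E\leq c_\kappa$ on $\mc L$ and $W_bEW_b^*\leq\kappa E$ for all $b$.
\end{itemize}
\end{lemma}

\begin{proof}
As in Ballantine's work \cite{Ballantine}, we write a matrix that exchanges two coordinates as a product of positive definite matrices. The matrix
$$
\begin{pmatrix}0&-1\\4&0\end{pmatrix}\begin{pmatrix}2&3\\3&5\end{pmatrix}
$$
has trace $9$ and determinant $4$. It is diagonalizable with positive eigenvalues, and so it is a product of two positive definite matrices. Hence there are positive definite $A_1,\ldots,A_4$ with $A_3=1$ and $A_4A_3A_2A_1$ antidiagonal.

Let $\mc L=\ell^2(\Z/8n\Z)$. Let $\omega$ be the diagonal operator with entries $\omega_i=\max\{2^{-|i|},\vartheta\}$, where $|i|$ is the cyclic distance from $0$ and $0<\vartheta<1$ is chosen below. For $l=1,\ldots,4$, let $\Gamma_l$ act as $\omega_iA_l$ on each pair of coordinates $(i,i+1)$ with $i$ even. Let $\Gamma_{l+4}$ act in the same way on the pairs with $i$ odd.

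Put $B_{k_l}=\omega^{-1/2}\Gamma_l\omega^{-1/2}$ for $l=1,\ldots,8$ and every $b$. Put $B_k=1$ for the remaining $0\leq k\leq24K+2$. This is consistent, because different $l$ give different lengths. Neighbouring $\omega_i$ differ by a factor of at most $2$, so the $B_k$ are bounded above and below independently of $n$ and $\vartheta$. Apply Lemma \ref{lemma:dilation}. As $B_0=1$, the map $V$ is an isometry, and we identify $\mc L$ with its range. Let $\sigma=D$ and $\rho=\omega\oplus0$.

On $\mc L$, the word $\rho\sigma^{k_0}$ is a fixed multiple of $\omega$, and $W_b$ is a fixed multiple of $\omega^{1/2}\Gamma_8\cdots\Gamma_1\omega^{-1/2}$. Thus $W_b$ maps $e_i$ to a multiple of $e_{i+2}$ if $i$ is even, and of $e_{i-2}$ if $i$ is odd. Also $\|W_be_i\|\leq c_0\omega_i$, with $c_0\geq1$ independent of $n$ and $\vartheta$. Item (a) follows, with one constant $c$, whenever $Bc_0^2\vartheta^2\leq1/2$.

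Choose $\vartheta$ so that in addition $c_0^2\vartheta^2\leq\kappa/4$. Give the step of the above permutation which leaves $i$ the weight $c_0^2\omega_i^2/\kappa$. All weights are at most $1/4$, except for a number of them that is bounded independently of $n$. For large $n$, the product of the weights around each of the two cycles is at most $1$. Let $E_i$ be the supremum of the products along all paths ending at $i$, including the empty path. Then $E_i$ is bounded independently of $n$, and (b) holds.
\end{proof}

\begin{proposition}\label{prop:counter}
If $\theta\notin\Theta$, there is an assignment with $\bar F(\theta)^\infty<0$.
\end{proposition}

\begin{proof}
Put $\delta=2^{-11}\gamma\delta_0$. We choose $\Lambda$, $\kappa$, $\varepsilon$, and $n$ below, in this order. Let $\rho$ and $\sigma$ be the tensor products of the operators from Lemmas \ref{lemma:first} and \ref{lemma:second}. Put $\hat z=z\otimes e_0$, $z_w=U_w\hat z$, and $P=S\otimes E$. With $\alpha(y)=e^{-2\Lambda(\xi\cdot y+2\delta)}$, define
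$$
Z=\hat z\hat z^*,\qquad Z_i=\alpha(p_i)\,\sigma Z\sigma,\qquad
P_j=\sum_{|w|\leq n}\alpha(y_j(w))\,z_wz_w^*+\varepsilon P .
$$

{\it Operator inequalities.} The $z_w$ are multiples of distinct members of the basis $(Uz\otimes e_i)$ of the support of $P$. So the $P_j$ are simultaneously congruent to diagonal matrices, and their means can be computed entrywise. A term $t$ in the $P_j$ with weights $\pi_j$ therefore satisfies
\begin{equation}\label{eq:termbound}
t\leq\sum_{|w|\leq n}\alpha\Big(\sum_j\pi_jy_j(w)\Big)z_wz_w^*+c'\varepsilon P,\qquad c'=\frac{\max_\Sigma\alpha}{\min_\Sigma\alpha}.
\end{equation}
By \eqref{eq:termbound} and Lemmas \ref{lemma:first}(b) and \ref{lemma:second}(a),
$$
\|V_{b,l}\,t'_{b,l}V_{b,l}^*\|\leq c_1e^{-2\Lambda\delta}+c_2\varepsilon .
$$
Here $c_1$ is independent of all four parameters, and $c_2$ depends only on $\Lambda$ and $\kappa$. The same bound, without the last summand, holds for $\sigma^{s-1}t_*\sigma^{s-1}=\alpha(0)\sigma^sZ\sigma^s$ with $s=x_0,k_0$.

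Fix $\Lambda$ so large that Lemma \ref{lemma:first} applies and $c_1e^{-2\Lambda\delta}\leq1/4$. By Lemmas \ref{lemma:first}(a) and \ref{lemma:second}(b), we can fix $\kappa$, independently of $n$, so that $c'W_bPW_b^*\leq P/4$. Then fix $\varepsilon>0$ with $c_2\varepsilon\leq1/4$. We now have
\begin{equation}\label{eq:op2}
WtW^*\leq\tfrac12\qquad\textrm{for every cost $\ms c(W,t)$ in \eqref{eq:S2}.}
\end{equation}

Next, conjugate the bound \eqref{eq:termbound} for $t_{b,j}$ by $W_b$. The summands with $|w|<n$ become distinct summands of $P_j$. Those with $|w|=n$ have total norm $O(2^{-n})$, while $P\geq c_\Lambda^{-1}$ on its support. For $n$ large, their sum is thus at most $\varepsilon P/4$. Also, $\rho\sigma^{k_0-1}t_j\sigma^{k_0-1}\rho$ is the summand of $P_j$ with $w=\emptyset$. Hence
\begin{equation}\label{eq:op1}
WtW^*\leq Y-\tfrac\varepsilon2P\qquad\textrm{for every cost $\ms c(W,t,Y)$ in \eqref{eq:S1}.}
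\end{equation}

\smallskip
{\it Making the matrices invertible.} The words in \eqref{eq:S1} map into the support of $P$. Extend each $P_j$ by a small positive multiple of the identity on the orthogonal complement. Then \eqref{eq:op1} and \eqref{eq:op2} yield the strict inequalities $WtW^*<Y$ and $WtW^*<1$.

These persist if we add a sufficiently small $\eta>0$ to $\rho$ and to $Z$, and define the $Z_i$ by the same formula as before. As $\eta\to0$, the mean $\rho^{1/2}\gm Z$ decreases to $\hat z\hat z^*/\|\rho^{-1/4}\hat z\|$, where the last $\rho$ is unperturbed and inverted on its range. In the second tensor factor $\rho e_0=e_0$ and $\sigma\geq1$. Lemma \ref{lemma:first}(c) therefore gives
\begin{equation}\label{eq:goal}
\ell^\infty\geq\Lambda\big(2^{-9}\varphi(\emptyset)-\delta\big)-o(1),\qquad Q(Z,Z)^\infty=o(1).
\end{equation}

\smallskip
{\it The remaining variables.} Multiply $Z$ by $e^{2\tau}$ with $\tau$ large, without changing the $Z_i$. In every cost, including the $H(p_i)$, choose the new variables as
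$$
Y_i=a_iY_{i-1}a_i\quad(i<k),\qquad T_i=Y_{i-1}^{-1},
$$
and choose $Y=1$ in the costs \eqref{eq:S2}. Every summand of a cost in $\mc S$ is then non-positive in the operator norm version. Moreover,
$$
H(y)^\infty=\tau+\Lambda(\xi\cdot y+2\delta).
$$
Let $R$ be a small multiple of the identity, and set any unused variables equal to $1$.

Finally, add a one-dimensional direct summand on which $\rho$, $\sigma$, and all the variables equal $1$. This replaces each $Q^\infty$ and $C_a^\infty$ by its positive part. If $\tau$ is large, it does not change $H^\infty$, $\ell^\infty$, or $Q(Z,Z)^\infty$. All the costs in $\mc S$ now vanish. If $R$ was chosen small enough, so do the finitely many $R$-forms that occur in $\Pi$ and in $\bar F(\theta)-F(\theta)$. In particular $\Pi^\infty=0$.

The rescaling of $Z$ adds $\tau$ to $\ell^\infty$ and $2\tau$ to $Q(Z,Z)^\infty$, so $\tau$ cancels in \eqref{eq:F}. Since $\xi\cdot y_\theta=-2^{-9}\gamma\theta^2$, it follows from \eqref{eq:goal} and \eqref{eq:Bellman} that
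$$
\bar F(\theta)^\infty\leq\Lambda\big(\tfrac52\delta-2^{-9}\gamma\delta_0\big)+o(1).
$$
This is negative when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On pairs of states, $F_0$, $F_1$, and $F_2$ are rational combinations of mean divergences. If $\theta\in\Theta$, the inequality holds by Proposition \ref{prop:valid}. If $\theta\notin\Theta$, it fails by Propositions \ref{prop:counter} and \ref{prop:transfer}. The properties of $\Theta$ were proved in Lemma \ref{lemma:machine}.
\end{proof}

\section{Implications for the quantum test spectrum}\label{sec:implications}

Let $\Delta_1,\ldots,\Delta_m$ be the mean divergences occurring in $F_0$, $F_1$, and $F_2$. By Proposition \ref{prop:spectrum} they are positive multiples of points of $\mf D_{\rm nd}$, and these points are extreme by \cite[Theorem 14]{Haapasalo}. Define the cone of valid inequalities
$$
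\mc K=\Big\{c\in\R^m\,\Big|\,\sum_jc_j\Delta_j(\rho\|\sigma)\geq0\textrm{ for all pairs of states}\Big\}.
$$

\begin{corollary}
For this fixed list of divergences, the following hold.
\begin{itemize}
\item[(a)] The set $\mc K\cap\Z^m$ is $\Pi^0_1$-complete. In particular, no algorithm decides whether $D\leq D'$, given $D$ and $D'$ as non-negative integer combinations of $\Delta_1,\ldots,\Delta_m$.
\item[(b)] Every recursively enumerable set of valid integer inequalities omits a valid one. No computable function of $c\in\Z^m\setminus\mc K$ bounds the least dimension of a pair violating the inequality.
\item[(c)] Neither $\mc K$ nor the joint range of $(\Delta_1,\ldots,\Delta_m)$ is definable in an o-minimal expansion of the real field. In particular, $\mc K$ is neither polyhedral nor semialgebraic.
\end{itemize}
\end{corollary}

\begin{proof}
For integer $c$ and a fixed dimension, the inequality reads $\prod_j(e^{2\Delta_j})^{c_j}\geq1$. This is a semialgebraic statement over the rationals, so it is decidable by Tarski's theorem. Searching through the dimensions shows that $\Z^m\setminus\mc K$ is recursively enumerable. Hardness follows from Theorem \ref{thm:main} after clearing denominators, and this proves (a).

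An enumeration of all valid inequalities, or a computable bound on the dimension, would give a decision procedure. This proves (b).

If the joint range were definable, then so would be $\mc K$. If $\mc K$ were definable, so would be $\Theta$. But $\Theta$ is infinite by Theorem \ref{thm:main}(b) and contains no interval, which is impossible in an o-minimal structure.
\end{proof}

\begin{example}
Let us restrict the same divergences to commuting states. With $\Omega(\alpha)=\log\tr{\rho^\alpha\sigma^{1-\alpha}}$, a linear combination of them becomes a finite sum $\sum_\alpha c'_\alpha\Omega(\alpha)$ over rational $\alpha$. Since $\Omega(0)=\Omega(1)=0$, we can choose $c'_0$ and $c'_1$ so that the sum annihilates affine functions. It is then non-negative for all commuting states if and only if
$$
\sum_\alpha c'_\alpha|\alpha-\alpha_0|\geq0
$$
for each of the finitely many nodes $\alpha_0$. Sufficiency follows from the convexity of $\Omega$. For necessity, normalize the pairs
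$$
\rho={\rm diag}\big(e^{\lambda(1-\alpha_0)},e^{-\lambda(1-\alpha_0)}\big),\qquad\sigma={\rm diag}\big(e^{-\lambda\alpha_0},e^{\lambda\alpha_0}\big)
$$
and let $\lambda\to\infty$. The classical cone is thus polyhedral, and membership of a rational vector in it is decidable.
\end{example}

\section{Conclusions}

We have shown that the pointwise order between barycentres over the quantum test spectrum is undecidable. This happens for two states and for measures supported on one finite set of explicit extreme points. A description of the test spectrum, however complete, therefore cannot be turned into an algorithm for comparing divergences. Finitely many inequalities suffice for these divergences in the classical case, whereas no recursively enumerable list of inequalities suffices in the quantum case.

The result has limits. It concerns exact validity in all dimensions, and says nothing against deciding inequalities up to a prescribed error. Our list is long, and we have made no attempt to shorten it. The costs in our proof combine divergences of orders below and above one. We do not know whether the problem remains undecidable at a single R\'enyi order, or whether the linear inequalities among the $\alpha$-$z$ divergences alone are decidable.

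\end{document}
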